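# Exact Tail Asymptotics and Risk Level Dependent Minimax Quantiles for Gaussian Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax quantile is the smallest loss that can be guaranteed with probability $1-\delta$. Under interaction, Fano and Le Cam tools bound it from below, but they leave open the failure probability of the best algorithm. For the $K$-armed Gaussian bandit we determine this probability up to a factor $1+o(1)$ throughout the moderate deviation range. It is a Gaussian tail multiplied by
$$C_K=\frac{K^2}{K+1}\Big(\frac{K-2}{K-1}\Big)^{(K-2)/2},\qquad C_2=\frac43 .$$
The converse rests on a tracking inequality for interactive protocols, and an explicit index policy matches it. For two arms we also give finite-sample bounds at every risk level below $1/2$. They show that the known lower bound has the wrong order as $\delta$ approaches $1/2$.

## 1. Introduction

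A guarantee on expected regret says little about how often a learner fails badly. Minimax quantiles measure such failures directly. Ma et al. [3] developed them for estimation. Bongole et al. [1] carried them over to the interactive statistical decision making (ISDM) framework of Chen et al. [4]. For the two-armed Gaussian bandit with horizon $T$, their Le Cam method gives [1, Thm. 5]
$$\mathfrak M_-(\delta)\ \ge\ \sqrt{\tfrac T2\log\tfrac1{4\delta(1-\delta)}}.\tag{1}$$
Their later work [2] adds a $K$-armed lower bound of $\sqrt{KT\log(1/\delta)}$ type.

Such bounds say only roughly how likely a given regret budget is to be exceeded. Even the exact leading constant of the quantile would determine only the logarithm of that probability. We determine the probability itself. Let $z_\delta$ be the standard normal $(1-\delta)$-quantile. For fixed $K$, $\delta\to0$ and $\log(1/\delta)=o(T)$, our result reads
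$$\mathfrak M(\delta)=\sqrt{(K-1)T}\,\Big(z_\delta+\frac{\log C_K+o(1)}{z_\delta}\Big).\tag{2}$$

Our contributions are as follows.

i. We prove a non-asymptotic tracking inequality, which limits how well an adaptive algorithm can keep $K$ likelihood ratios balanced.

ii. We combine it with a continuous prior to obtain a bandit converse with the exact prefactor $C_K$.

iii. We attain $C_K$ with an index policy, uniformly over the model class.

iv. For two arms we place the minimax quantile between $z_\delta\sqrt T$ and $z_{3\delta/4}\sqrt T+1$ whenever $T\ge4z_\delta^2$. We also show that its order across risk levels is $\sqrt{T\log(1/(2\delta))}$, which exceeds (1) by an unbounded factor near $\delta=1/2$.

## 2. Framework

In an ISDM problem [4], a model $M\in\mathcal M$ and an algorithm $\mathrm{ALG}\in\mathcal D$ induce a law $\mathbb P^{M,\mathrm{ALG}}$ for an outcome $X$. The loss is $L=L(M,X)\ge0$. Our main object is the best worst-case failure probability.

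**Definition 1 (Minimax tail).** For $r\ge0$, let
$$\mathfrak p(r):=\inf_{\mathrm{ALG}}\sup_M\mathbb P^{M,\mathrm{ALG}}(L>r).$$

Inverting the tail gives the two criteria of [1, 3].

**Definition 2 (Minimax and lower minimax quantiles).** For $\delta\in(0,1)$, let
$$\mathfrak M(\delta):=\inf_{\mathrm{ALG}}\sup_M\,\inf\{r\ge0:\mathbb P^{M,\mathrm{ALG}}(L>r)\le\delta\},\qquad \mathfrak M_-(\delta):=\inf\{r\ge0:\mathfrak p(r)\le\delta\}.$$

We evaluate these for the following problem.

**Definition 3 (Gaussian bandit).** A model is a vector $\mu\in\mathbb R^K$ whose gaps $\Delta_i=\max_j\mu_j-\mu_i$ are at most $1$. In round $t\le T$, a possibly randomized algorithm chooses an arm $\pi_t$ and observes $o_t\sim\mathcal N(\mu_{\pi_t},1)$. The loss is the regret $L=\sum_t\Delta_{\pi_t}$, and the minimax tail is written $\mathfrak p_T$.

Some bound on the gaps is necessary. With unrestricted means, as in [1], the first pull alone makes the quantile infinite for $\delta<1/2$. The two models used to prove (1) lie in our class once $T\ge2\log\frac1{4\delta(1-\delta)}$.

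## 3. Main Results

**Conventions.** Throughout, $K\ge2$, $k:=K-1$, and $\bar\Phi$ is the standard normal tail. We write $S_i(n)$ for the sum of the first $n$ rewards of arm $i$. The symbols $o_P$ and $O_P$ denote convergence to zero and boundedness in probability. A statement made *on* an event refers to variables multiplied by its indicator.

We use Donsker's theorem and three standard facts about a Brownian motion $W$ [15].

- **(B1)** For $c>0$, $\sup_{t\ge0}(W(t)-ct)$ has the law of $E/(2c)$, where $E\sim\mathrm{Exp}(1)$.
- **(B2)** The process $y\mapsto -yW(1/y)$ is a Brownian motion.
- **(B3)** If $N/n\to1$ in probability, then $W(N)-W(n)=o_P(\sqrt n)$, however $N$ depends on $W$. This follows from the maximal inequality.

### 3.1. Bridges between priors, tails, and quantiles.

We first record the standard reductions that we need (cf. [1, Thm. 2]).

**Lemma 1.**

(a) *We have $\mathfrak M_-(\delta)\le\mathfrak M(\delta)$. If $\mathfrak p(r)>\delta$, then $\mathfrak M_-(\delta)\ge r$. If $\mathfrak p(r)<\delta$, then $\mathfrak M(\delta)\le r$.*

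(b) *Fix an algorithm, a measure $\Pi$ on $\mathcal M$ of mass at most one, and a law $Q$ dominating every $\mathbb P^{M,\mathrm{ALG}}$. Then*
$$\sup_M\mathbb P^{M,\mathrm{ALG}}(L>r)\ \ge\ \mathbb E_Q\int\mathbf 1\{L(M,X)>r\}\frac{d\mathbb P^{M,\mathrm{ALG}}}{dQ}\,\Pi(dM).$$

*Proof.* Part (a) follows from the definitions, because tails are non-increasing in $r$. For (b), bound the supremum below by the $\Pi$-integral and apply Fubini's theorem. ∎

### 3.2. A tool based on tracking likelihood ratios.

Applied to $K$ priors, Lemma 1(b) produces $K$ random weights. In the bandit problem their product is essentially beyond the algorithm's control, so the algorithm would like to make them equal. The next theorem bounds how well it can do so.

**Theorem 1 (Tracking inequality).** *Let $\eta$ satisfy $\mathbb Ee^{\eta}=1$ and $\mathbb Ee^{-\eta/K}<\infty$. In each round $t\le m$, an algorithm chooses $\pi_t\in\{1,\dots,K\}$. It then observes a copy $\eta_t$ of $\eta$ that is independent of $\pi_t$ and of the past. Put*
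$$Y_j=\sum_{t\le m}\Big(\mathbf 1\{\pi_t=j\}-\frac1K\Big)\eta_t,\qquad H_m=\max_{0\le t\le m}\sum_{s\le t}\eta_s .$$
*For every algorithm and every $x\in(0,\infty)^K$,*
$$\mathbb E\,\frac1K\sum_jx_je^{Y_j}\ \ge\ c_m\Big(\prod_jx_j\Big)^{1/K},\qquad c_m:=\frac1K\,\mathbb E\big[e^{kH_m/K}+ke^{-H_m/K}\big].$$

*Proof.* There are three steps. The second adapts the monotonicity induction of Feldman [11] and Rodman [12] to a multiplicative criterion.

*i) (dynamic program).* Define
$$P_if(x)=\mathbb E\big[e^{-\eta/K}f(x_1,\dots,x_ie^\eta,\dots,x_K)\big].$$
These linear operators are positive and commute. Let $V_0(x)=\sum_jx_j$ and $V_n=\min_iP_iV_{n-1}$. Each $V_n$ is finite and symmetric.

Consider the state $x_j(t)=x_j\exp\big(\sum_{s\le t}\mathbf 1\{\pi_s=j\}\eta_s\big)$. By backward induction, the minimum of $\mathbb E\sum_jx_je^{Y_j}$ is $V_m(x)$. It is attained by always choosing a minimizing index at the current state.

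*ii) (a largest coordinate is optimal).* Fix $i$ and all coordinates other than $x_i$, and let $x_j$ be a largest of the fixed coordinates. We claim that
$$D_n:=P_iV_{n-1}-P_jV_{n-1}$$
is non-increasing in $x_i$ along every such line. For $n=1$ we have $D_1=(\mathbb Ee^{-\eta/K}-\mathbb Ee^{k\eta/K})(x_j-x_i)$. Jensen's inequality gives $\mathbb Ee^{-\eta/K}\ge1\ge\mathbb Ee^{k\eta/K}$, so the claim holds.

Suppose it holds for $n$. By symmetry $D_n=0$ at $x_i=x_j$, so $D_n\ge0$ for $x_i\le x_j$. Hence any largest coordinate attains the minimum defining $V_n$.

Put $G_n^l=P_lV_{n-1}-V_n$. On our line, $i$ or $j$ is a largest coordinate, so
$$G_n^i=\max(D_n,0),\qquad G_n^j=\max(-D_n,0).$$
Thus $G_n^i$ is non-increasing in $x_i$ for all values of the other coordinates, and $G_n^j$ is non-decreasing along our line. Commutativity gives $D_{n+1}=P_jG_n^i-P_iG_n^j$. Since $P_i$ averages along the line, $D_{n+1}$ is non-increasing in $x_i$. This completes the induction.

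*iii) (value of this rule).* Always choose a largest coordinate, and put
$$d_t=\max_j\log x_j(t)-\frac1K\sum_j\log x_j(t)\ \ge0 .$$
Then $d_t\ge d_{t-1}+\frac kK\eta_t$. Hence $d_m\ge\frac kK\max_{0\le t\le m}\sum_{t<s\le m}\eta_s$, and this maximum has the law of $H_m$. Applying convexity to the $k$ coordinates other than a largest one gives
$$\sum_jx_je^{Y_j}\ge\Big(\prod_jx_j\Big)^{1/K}\big(e^{d_m}+ke^{-d_m/k}\big).$$
The last factor increases with $d_m\ge0$, which proves the theorem. ∎

For Gaussian likelihood ratios the constant can be evaluated.

**Corollary 1.** *Let $\eta\sim\mathcal N(-g^2/2,g^2)$ and $m=\lfloor\lambda/g^2\rfloor$. As first $g\to0$ and then $\lambda\to\infty$,*
$$\mathbb Ee^{-H_m/K}\to\frac K{K+1},\qquad \liminf c_m\ge\frac{2K}{K+1}.$$

*Proof.* By Donsker's theorem, $H_m$ converges in law to $\sup_{t\le\lambda}(W(t)-t/2)$. By (B1), this increases to an $\mathrm{Exp}(1)$ variable $E$ as $\lambda\to\infty$. We have $\mathbb Ee^{-E/K}=K/(K+1)$ and $\mathbb Ee^{kE/K}=K$. Apply bounded convergence and Fatou's lemma. ∎

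**Remark 1.** The arithmetic–geometric mean inequality gives Theorem 1 with $1$ in place of $c_m$. The extra factor arises because each action is chosen before its observation is seen. A reduction to testing on the complete transcript discards this constraint.

### 3.3. Exact tails and quantiles for bandits.

Our main theorem matches a converse and an algorithm at the level of the probability itself.

**Theorem 2 (Exact minimax tail).** *Fix $K\ge2$. If $z\to\infty$ and $z^2/T\to0$, then*
$$\mathfrak p_T\big(z\sqrt{(K-1)T}\big)=(C_K+o(1))\,\bar\Phi(z),\qquad C_K=\frac{K^2}{K+1}\Big(\frac{K-2}{K-1}\Big)^{(K-2)/2},$$
*with $0^0=1$. Consequently, if $\delta\to0$ and $\log(1/\delta)=o(T)$, then both $\mathfrak M(\delta)$ and $\mathfrak M_-(\delta)$ satisfy (2). Equivalently,*
$$\frac{\mathfrak M(\delta)^2}{(K-1)T}=2\log\frac1\delta-\log\log\frac1\delta+\log\frac{C_K^2}{4\pi}+o(1).$$

For two arms we also have bounds at each finite horizon.

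**Theorem 3 (Two arms at every risk level).** *Let $K=2$, $T\ge1$ and $\delta\in(0,1/2)$.*

(a) *We have*
$$\min\Big\{z_\delta\sqrt T,\frac T2\Big\}\le\mathfrak M_-(\delta)\le\mathfrak M(\delta)\le\sqrt T\min\Big\{z_{3\delta/4},\sqrt{2\log\tfrac1{2\delta}}\Big\}+1 .$$

(b) *There are universal constants $c,C>0$ such that, whenever $C/T\le\log\frac1{2\delta}\le T$,*
$$c\sqrt{T\log\tfrac1{2\delta}}\le\mathfrak M_-(\delta)\le\mathfrak M(\delta)\le C\sqrt{T\log\tfrac1{2\delta}} .$$

The proofs are in Sections 5 and 6.

**Remark 2.** At $\delta=0.05$ and $T\ge11$, the quantile lies between $1.64\sqrt T$ and $1.79\sqrt T+1$, whereas (1) gives $0.91\sqrt T$. By Theorem 2, the factor $3/4$ in (a) cannot be increased. Near $\delta=1/2$, (1) has order $(1-2\delta)\sqrt T$, while the true order is $\sqrt{(1-2\delta)T}$.

## 4. Relation to Prior Works

The closest results are the converses of Bongole et al. [1, 2] and the high-probability lower bounds in [6, Ch. 17]. These concern the order of the quantile. The lower bound in Theorem 3(a) is the two-point argument of [1] with the testing error computed exactly. The converses in Theorem 2 and Theorem 3(b) instead use many gaps at once. Esposito [5] sharpens quantile converses through a Neyman–Pearson metaconverse, in the non-interactive setting.

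On the algorithmic side, Simchi-Levi et al. [7, 8] showed that exploration bonuses proportional to $1/n$ produce light regret tails. The main term of our index has their form. What we add is its exact tuning, a correction term for $K\ge3$, and the sharp analysis. Fan and Glynn [9] and Panda and Agrawal [10] study a different question: the regret tails of algorithms optimized for expected regret.

Three classical ideas enter our proofs:

- the optimality of myopic play when exactly one arm is good [11, 12];
- the description of index policies through running minima, familiar from Gittins index theory [14];
- exponential tilting to extract a prefactor, due to Cramér and to Bahadur and Ranga Rao [13].

We are not aware of an earlier determination of the prefactor of the minimax regret tail for Gaussian bandits.

## 5. The K-armed Gaussian Bandit

All limits in this section are along a sequence with $z\to\infty$ and $z^2/T\to0$. Put
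$$a=\frac z{\sqrt{kT}},\qquad g=Ka,\qquad n_0=\frac TK,\qquad b=\frac{aT}2,\qquad r=z\sqrt{kT}.$$
Then $a\to0$, $r=2kb=kgn_0$ and $kab=z^2/2$.

### 5.1. The converse.

**Proposition 1.** $\liminf\mathfrak p_T(r)/\bar\Phi(z)\ge C_K$.

*Proof.* Fix a sequence of algorithms. Let $Q$ be the law of the transcript when all means are zero. Probabilistic statements in this proof refer to $Q$. Let $N_j$ and $S_j$ be the final count and reward sum of arm $j$, and define
$$v_j=\frac{z(KN_j-T)}{kT},\qquad \xi_j=\frac{KS_j-\sum_iS_i}{\sqrt{kT}},\qquad \zeta_j=\frac{\sum_{i\ne j}S_i}{\sqrt{kT}} .$$
Then $\sum_jv_j=\sum_j\xi_j=0$ and $T-N_j=kn_0(1-v_j/z)$. Since $\mathbb E_QS_i^2\le T$, both $\xi_j$ and $\zeta_j$ are $O_P(1)$.

*i) (priors).* For $|s|\le\sqrt z$, let $M_{j,s}$ give arm $j$ the mean $ka$ and every other arm the mean $-a(1+Ks/z)$. Its gap $g(1+s/z)$ eventually lies in $(0,1]$. Its regret is $r(1+s/z)(1-v_j/z)$. Its log-likelihood ratio against $Q$ is $\sum_i(\mu_iS_i-\mu_i^2N_i/2)$, which equals
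$$\ell_j(s)=-\frac{z^2}2+z\xi_j-\frac{K-2}2zv_j-Ks\zeta_j-\Big(zs+\frac{Ks^2}2\Big)\Big(1-\frac{v_j}z\Big).\tag{3}$$

Fix $q>0$, let $p$ be the $\mathcal N(0,1/q)$ density, and put
$$F_j=\frac1{\bar\Phi(z)}\int_{|s|\le\sqrt z}\mathbf 1\{(1+s/z)(1-v_j/z)>1\}\,e^{\ell_j(s)}p(s)\,ds .$$
By Lemma 1(b), the worst-case failure probability is at least $\bar\Phi(z)\,\mathbb E_Q\frac1K\sum_jF_j$. Pass to a subsequence on which this expectation tends to its lower limit. We may assume that the limit is finite, so $F_j=O_P(1)$.

*ii) (the counts are nearly equal).* Fix $A>0$. Suppose $|\xi_j|,|\zeta_j|\le A$ and $v_j\le-2A-2$. For large $z$, the indicator in $F_j$ equals one on $[-2A-1,-2A]$. On this interval, (3) gives $\ell_j(s)+z^2/2\ge Az-O(1)$. So $F_j\to\infty$ uniformly on this event, and its probability must tend to zero.

Hence the negative part of each $v_j$ is $O_P(1)$. Because $\sum_jv_j=0$, we get $v_j=O_P(1)$.

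*iii) (expansion of the weights).* Let $(v_j,\xi_j,\zeta_j)$ range over a bounded set. The integral defining $F_j$ starts at $s^*=v_j/(1-v_j/z)$. Over its whole range, $(\ell_j+\log p)'=-z+O(\sqrt z)$. The integral is therefore $(1+o(1))e^{\ell_j(s^*)}p(s^*)/z$. Since $\bar\Phi(z)\sim e^{-z^2/2}/(z\sqrt{2\pi})$, we obtain
$$F_j=(1+o_P(1))\,\omega_je^{U_j},\tag{4}$$
where
$$\omega_j=\sqrt q\,\exp\Big(-\frac{q+K}2v_j^2-Kv_j\zeta_j\Big),$$
$$U_j=z\Big(\xi_j-\frac{Kv_j}2\Big)=\sum_{t\le T}\Big(\mathbf 1\{\pi_t=j\}-\frac1K\Big)\Big(go_t-\frac{g^2}2\Big).$$

By (4), the positive part of $U_j$ is $O_P(1)$. Since $\sum_jU_j=0$, we get $U_j=O_P(1)$, and so $\xi_j=Kv_j/2+o_P(1)$. The quantity $K\zeta_j+\xi_j$ does not depend on $j$, so $-\sum_jKv_j\zeta_j=\sum_jv_j\xi_j$. Therefore
$$\Big(\prod_j\omega_j\Big)^{1/K}=\sqrt q\,\exp\Big(-\frac{2q}{K^3}\sum_j\xi_j^2\Big)+o_P(1).$$

By ii), $N_j/n_0\to1$ in probability. By (B3), the variables $S_j/\sqrt{n_0}$ converge jointly to independent standard normals. Thus $\sum_j\xi_j^2$ converges in law to $\frac Kk\chi^2_k$. The geometric mean of the $\omega_j$ converges in law to a variable bounded by $\sqrt q$, with expectation
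$$\Theta(q)=\sqrt q\,\Big(1+\frac{4q}{kK^2}\Big)^{-k/2}.$$

*iv) (the last rounds).* Fix $\lambda>0$ and let $m=\lfloor\lambda/g^2\rfloor=O(T/z^2)$. Let $\omega_j'$ be $\omega_j$ evaluated with the counts and sums at time $T-m$. Let $U_j'$ be the part of the sum $U_j$ over $t\le T-m$. Put $x_j=\omega_j'e^{U_j'}$ and $Y_j=U_j-U_j'$.

In the last $m$ rounds, $v_j$ and $\zeta_j$ change by $O_P(1/z)$. Hence $\omega_j'/\omega_j=1+o_P(1)$ and $F_j=(1+o_P(1))x_je^{Y_j}$. Given the first $T-m$ rounds, $e^{2Y_j}$ has expectation at most $e^{3\lambda}$. As $\sum_jY_j=0$, it follows that $Y_j$ and $x_j$ are $O_P(1)$.

Let $\mathcal B=\{\max_jx_j\le A\}$. The variables $\mathbf 1_{\mathcal B}\,x_je^{Y_j}$ are bounded in $L^2$, so
$$\mathbb E_QF_j\ge\mathbb E_Q[\mathbf 1_{\mathcal B}\,x_je^{Y_j}]-o(1).$$
Apply Theorem 1 conditionally on the first $T-m$ rounds, with $\eta_t=go_t-g^2/2$. Since $\sum_jU_j'=0$,
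$$\mathbb E_Q\frac1K\sum_jF_j\ \ge\ c_m\,\mathbb E_Q\Big[\mathbf 1_{\mathcal B}\Big(\prod_j\omega_j'\Big)^{1/K}\Big]-o(1).$$

Take the limit along the sequence, then let $A\to\infty$, and then $\lambda\to\infty$. Corollary 1 gives the lower bound $\frac{2K}{K+1}\Theta(q)$. For $K\ge3$, this equals $C_K$ at $q=kK^2/(4(K-2))$. For $K=2$, it tends to $4/3$ as $q\to\infty$. ∎

### 5.2. A matching algorithm.

Fix $\kappa>0$. Let $\gamma=\frac1{2(K-2)}$ for $K\ge3$ and $\gamma=0$ for $K=2$. Define
$$u(n)=\frac{g(n-n_0)}{2\sqrt{n_0}},\qquad\psi(n)=\frac\gamma a\min\{u(n)^2,\kappa\}.$$
After $n$ pulls, arm $i$ has the index
$$I_i(n)=\frac{S_i(n)+b-\psi(n)}n,\qquad I_i(0)=+\infty .\tag{5}$$
The policy pulls an arm of largest index, breaking ties in a fixed order.

Implied constants below may depend on $K$ and $\kappa$. We have $0\le\psi=O(1/a)=o(b)$, and $\psi$ has Lipschitz constant $O(T^{-1/2})$.

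**Proposition 2.** *If in addition $z^4/T\to0$, then policy (5) satisfies*
$$\limsup\ \sup_\mu\frac{\mathbb P^\mu(L>r)}{\bar\Phi(z)}\le C_K+2Ke^{-\kappa/(2K^2)}.$$

*Proof.* Take any sequence of models. By relabeling and translation, assume that arm 1 is optimal and $\mu_1=0$. Sums over $i$ in this proof run over $2,\dots,K$.

*i) (separating the optimal arm).* Run the policy indefinitely on arms $2,\dots,K$ alone, with the same reward sequences. Call this the *reduced run*, and let $(\mathcal F_t)$ be its filtration. The actual run pulls these arms in the same order.

After $t$ steps of the reduced run, let $N_i(t)$ be the counts and $R(t)=\sum_i\Delta_iN_i(t)$ the regret. Let $B(t)$ be the sum of the noise terms, which is a standard Gaussian walk. Put
$$\tau=\min\{t:R(t)>r\},\qquad n=T-\tau,\qquad w=\tau/n,\qquad N_i=N_i(\tau).$$
Let $\Lambda$ be the smallest index value at which one of the first $\tau$ pulls is made. Since $\tau>r\to\infty$, it is finite.

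If $L>r$, the actual run makes all these $\tau$ pulls, and it has pulled arm 1 at most $n$ times before each of them. Therefore
$$\tau<T\quad\text{and}\quad\min_{1\le l\le n}I_1(l)\le\Lambda.\tag{6}$$

Let $\varpi=\sqrt{2\log T+2z^2}$. The assumption $z^4/T\to0$ gives $\varpi=o(1/a)$. Let $\mathcal E$ be the event that $\tau<T$ and the first $\tau$ noise terms are at most $\varpi$ in absolute value. A union bound gives
$$\mathbb P(L>r,\ \mathcal E^c)\le2e^{-z^2}=o(\bar\Phi(z)).$$

Define
$$\Omega_i(t)=S_i(N_i(t))+b-\psi(N_i(t))-\Lambda N_i(t),\qquad\Omega=\sum_i\Omega_i(\tau).$$
On $\mathcal E$ some arm has $N_i\ge r/k=2b$, so $\Lambda\le\varpi+1$. Up to time $\tau$, the quantity $\Omega_i$ is nonnegative initially and just before each pull of arm $i$. One pull lowers it by at most $O(\varpi)$. Hence
$$\Omega_i(t)\ge-o(1/a)\quad\text{on }\mathcal E,\text{ for all }t\le\tau.\tag{7}$$
Since $R(\tau)>2kb$, we also have
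$$-\Lambda\tau\ge\Omega+kb-B(\tau)+\sum_i\psi(N_i).\tag{8}$$

Embed $S_1$ in a Brownian motion independent of the reduced run, and let $\beta$ be its inversion from (B2). With $y=1/l$,
$$-I_1(l)=\beta(y)-by+y\psi(1/y).$$
On $y\ge1/T$, the last term has Lipschitz constant $O(\sqrt T)=o(b)$. Subtract this constant from $b$ to obtain $b'=b(1-o(1))$. Applying (B1) to $\beta$ after time $1/n$ gives
$$\max_{1\le l\le n}\big(-I_1(l)\big)\le\frac Z{\sqrt n}+\frac E{2b'}-\frac{b-\psi(n)}n .$$
Here, given the reduced run, $Z\sim\mathcal N(0,1)$ and $E\sim\mathrm{Exp}(1)$ are independent. Combining this with (6) and (8), failure on $\mathcal E$ implies $G\ge J$, where
$$G=\sqrt{w\tau}\,Z+\frac{\tau E}{2b'}+B(\tau)-b(k+w),\qquad J=\Omega+\sum_i\psi(N_i)-w\psi(n).$$
On $\mathcal E$ we have $aJ\ge-O(1+w)$.

*ii) (extreme values of $w$).* Note that $\tau(1+w)=wT$. Fix $\theta>0$. On any part of $\mathcal E$ where $\theta\tau/T$ is at most a constant below one, Markov's inequality for $e^{\theta aG}$ gives
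$$\mathbb P(G\ge J\mid\mathcal F_\tau)\le e^{\theta aB(\tau)-\theta^2a^2\tau/2}\exp\Big(-\frac{z^2}2+\frac{z^2}{2k}(\theta-1)(\theta w-k)+O(1+w)\Big).$$
By optional stopping, the first factor has expectation at most one on $\mathcal E$.

- On $\{w\ge2k\}$, take $\theta=3/4$. Then $(\theta-1)(\theta w-k)\le-w/16$.
- On $\{w\le k/2\}$, take $\theta=1+1/K$. Then $\theta\tau/T\le k/K$ and $(\theta-1)(\theta w-k)\le-k/(4K)$.

Both regions contribute $o(\bar\Phi(z))$. It remains to treat $\mathcal W=\mathcal E\cap\{k/2<w<2k\}$. On this event $\tau$, $n$ and $w\tau$ are all of order $T$.

*iii) (change of measure).* Let $\rho=a\tau/(2b')$, so that $1/(1-\rho)=1+w+o(1)$ on $\mathcal W$. Define $\tilde{\mathbb P}$ by raising the means of arms $2,\dots,K$ by $a$. Given the reduced run, on $\mathcal W$, also give $Z$ the mean $a\sqrt{w\tau}$ and give $E$ the rate $1-\rho$.

On $\mathcal W$, the density of $\mathbb P$ with respect to $\tilde{\mathbb P}$ on $\sigma(\mathcal F_\tau,Z,E)$ is
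$$\frac{e^{-z^2/2-aG}}{1-\rho}.$$
Put $\tilde B(t)=B(t)-at$ and $\nu=\tilde B(\tau)+b(w-k)$. Under $\tilde{\mathbb P}$, given $\mathcal F_\tau$ and $E$, we have $G\sim\mathcal N(\nu+\rho E/a,\,w\tau)$. With an independent $E'\sim\mathrm{Exp}(1)$, it follows that
$$\tilde{\mathbb E}[e^{-aG};G\ge J\mid\mathcal F_\tau]=\frac{e^{-aJ}}{a\sqrt{2\pi w\tau}}\,\tilde{\mathbb E}\Big[\exp\Big(-\frac{(J+(E'-\rho E)/a-\nu)^2}{2w\tau}\Big)\Bigm|\mathcal F_\tau\Big].$$

The function $e^{-x^2/2}$ is Lipschitz, $a\sqrt{w\tau}$ has order $z$, and $e^{-aJ}(1+|aJ|)$ is bounded on $\mathcal W$. We may therefore drop $J+(E'-\rho E)/a$ inside the square, at a cost of $O(z^{-2})$ in the last display. This yields
$$\frac{\mathbb P(L>r)}{\bar\Phi(z)}\le\tilde{\mathbb E}[\Gamma;\mathcal W]+o(1),\qquad\Gamma=(1+w)\sqrt{\frac{kT}{w\tau}}\exp\Big(-aJ-\frac{\nu^2}{2w\tau}\Big).\tag{9}$$
The variable $\Gamma$ is bounded on $\mathcal W$, so $o_P(1)$ changes to bounded versions of it do not affect the limit. From now on we work under $\tilde{\mathbb P}$.

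*iv) (localization).* Put $u_1=u(n)$ and $u_i=u(N_i)$ for $i\ge2$. Then
$$u_1+\sum_iu_i=0,\qquad b(w-k)=-\frac{n_0}n\sqrt{KT}\,u_1.$$
Also $\max_{t\le T}|\tilde B(t)|=O_P(\sqrt T)$. Hence the contribution to (9) from outside
$$\mathcal A_0=\mathcal W\cap\{|u_1|\le A,\ a\Omega\le A\}$$
has an upper limit that vanishes as $A\to\infty$. Fix $A\ge\sqrt\kappa$.

On $\mathcal A_0$ we have $n/n_0\to1$. By (B3), $\chi:=\tilde B(\tau)/\sqrt{kn_0}$ is then within $o_P(1)$ of a standard normal variable. Up to $o_P(1)$, the variable $\Gamma$ equals
$$K\sqrt{\frac Kk}\exp\Big(-a\Omega-\gamma\sum_i(u_i^2\wedge\kappa)+k\gamma(u_1^2\wedge\kappa)-\frac{(\sqrt k\chi-Ku_1)^2}{2k^2}\Big).\tag{10}$$

For $K=2$ set $\mathcal A=\mathcal A_0$. For $K\ge3$ set $\mathcal A=\mathcal A_0\cap\{\max_{i\ge2}u_i^2\le\kappa\}$, and bound the remainder as follows. By the Cauchy–Schwarz inequality,
$$\frac{(\sqrt k\chi-Ku_1)^2}{2k^2}+\frac{\chi^2}4\ge\frac{K^2u_1^2}{2(K^2-1)} .$$
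Since $k\gamma=\gamma+\frac12$ and $\gamma>\frac1{2(K^2-1)}$, the exponent in (10) on $\mathcal A_0\setminus\mathcal A$ is at most
$$\frac{\chi^2}4-\frac\kappa{2(K^2-1)}+o(1).$$
Replace $\chi$ in (10) by the nearby standard normal before applying this bound, and use $\mathbb Ee^{\chi^2/4}=\sqrt2$. Then $\mathcal A_0\setminus\mathcal A$ contributes at most $2Ke^{-\kappa/(2K^2)}+o(1)$.

It remains to show that $\limsup\tilde{\mathbb E}[\Gamma;\mathcal A]\le C_K$. Passing to a subsequence, we may assume that $\tilde{\mathbb P}(\mathcal A)$ stays bounded away from zero.

*v) (Gaussian fluctuations).* For a vector $x=(x_2,\dots,x_K)$, let $x_\perp$ be its projection orthogonal to the constant vectors. Let $Z_i$ be the standardized sum of the first $\lfloor n_0\rfloor$ rewards of arm $i$. The coordinates of $\mathbf Z=(Z_2,\dots,Z_K)$ are independent standard normals.

On $\mathcal A$, every $|u_i|\le A$, so $N_i/n_0\to1$. By (7) and $a\Omega\le A$, we also have $\Omega_i(\tau)=O(1/a)=o(\sqrt T)$. Multiply the definition of $\Omega_i(\tau)$ by $\sqrt{n_0}/N_i$, and use $b=gn_0/2$ and (B3). This gives
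$$\sqrt{n_0}\,(a-\Delta_i-\Lambda+g/2)=u_i-Z_i+o_P(1)\quad\text{on }\mathcal A.\tag{11}$$

Put $h_i=\sqrt{n_0}(\Delta_i-g)$. From (11) and from $0<R(\tau)-r\le1$ we obtain, on $\mathcal A$,
$$u_\perp=\mathbf Z_\perp-h_\perp+o_P(1),\qquad\sum_ih_i\frac{N_i}{n_0}=2u_1+o(1).$$
The vector $h$ is deterministic, and $\tilde{\mathbb P}(\mathcal A)$ is bounded below. So the first relation shows that $h_\perp$ is bounded, and the second then shows that $h$ is bounded. Pass to a subsequence on which $h$ converges, and write $h$ also for its limit.

On $\mathcal A$ we now have $u_1\to\bar u:=\frac12\sum_ih_i$ and $\sqrt k\chi=\sum_iZ_i+o_P(1)$. Moreover,
$$\sum_iu_i^2=|u_\perp|^2+\frac{u_1^2}k,\qquad \gamma\Big(k-\frac1k\Big)\le\frac K{2k}.$$
Hence (10) gives $\Gamma\le e^{-a\Omega}f(\mathbf Z)+o_P(1)$ on $\mathcal A$, where
$$f(x)=K\sqrt{\frac Kk}\exp\Big(\frac{K\bar u^2}{2k}-\frac{(\sum_ix_i-K\bar u)^2}{2k^2}-\gamma|x_\perp-h_\perp|^2\Big).$$

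The function $f$ is bounded and Lipschitz. The sum $\sum_iZ_i\sim\mathcal N(0,k)$ is independent of the $(K-2)$-dimensional standard Gaussian $\mathbf Z_\perp$. Integrating over each gives
$$\tilde{\mathbb E}f(\mathbf Z)=K(1+2\gamma)^{-(K-2)/2}e^{-\gamma|h_\perp|^2/(1+2\gamma)}\le K\Big(\frac{K-2}{K-1}\Big)^{(K-2)/2}.\tag{12}$$

*vi) (the last steps of the reduced run).* Fix $\lambda>0$. Let $m=\lfloor\lambda/g^2\rfloor$ and $\sigma=\min\{t:R(t)>r-gm\}$. Since $h$ is bounded, every $\Delta_i=g(1+o(1))$. So $\tau-\sigma=m(1+o(1))$, with a deterministic error bound.

By (11), on $\mathcal A$ each step changes $\sum_i\Omega_i(t)$ by the increment of $\tilde B$ minus $\frac g2(1+o_P(1))$, uniformly over steps. Together with (7), this gives
$$g\Omega\ge\max_{\sigma\le t\le\tau}\Big[g\big(\tilde B(\tau)-\tilde B(t)\big)-\frac{g^2}2(\tau-t)\Big]-o_P(1).$$
Let $H$ be the same maximum with $\sigma+m$ in place of $\tau$. By the maximal inequality, this replacement costs $o_P(1)$. By the strong Markov property, $H$ is independent of $\mathcal F_\sigma$ and has the law of $H_m$ in Corollary 1. Since $a=g/K$,
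$$e^{-a\Omega}\le e^{-H/K}+o_P(1)\quad\text{on }\mathcal A.$$

The event $\mathcal A'=\{\max_{i\ge2}|u(N_i(\sigma))|\le A+1\}$ lies in $\mathcal F_\sigma$. It eventually contains $\mathcal A$, because $gm/\sqrt{n_0}\to0$. Let $Z_i'$ be the centered reward sum of arm $i$ at time $\sigma$, divided by $\sqrt{n_0}$. Then $\mathbf Z'$ is $\mathcal F_\sigma$-measurable, and $\mathbf Z'=\mathbf Z+o_P(1)$ on $\mathcal A'$ by (B3). Therefore
$$\tilde{\mathbb E}[\Gamma;\mathcal A]\le\tilde{\mathbb E}[f(\mathbf Z');\mathcal A']\;\mathbb Ee^{-H_m/K}+o(1)\le\tilde{\mathbb E}f(\mathbf Z)\;\mathbb Ee^{-H_m/K}+o(1).$$
Take the limit along the sequence and let $\lambda\to\infty$. By (12) and Corollary 1, the result is at most $C_K$. ∎

Randomization removes the extra condition $z^4/T\to0$.

**Lemma 2 (Splitting rewards).** *Let $\ell\ge1$ be an integer. Every algorithm for horizon $\ell T$ yields an algorithm for horizon $T$ whose regret at $\mu$ is at most $L'/\sqrt\ell+k$. Here $L'$ has the law of the first algorithm's regret at $\mu/\sqrt\ell$.*

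*Proof.* Take a reward $o\sim\mathcal N(\mu_i,1)$ and independent standard normals $\varepsilon_1,\dots,\varepsilon_\ell$ with average $\bar\varepsilon$. The $\ell$ variables $o/\sqrt\ell+\varepsilon_j-\bar\varepsilon$ are independent $\mathcal N(\mu_i/\sqrt\ell,1)$.

Simulate the given algorithm with these variables, pulling a real arm whenever it requests an arm whose stock is empty. Stop after $T$ real pulls. If the full simulation would use arm $i$ exactly $N_i'$ times, the real count is at most $\lceil N_i'/\ell\rceil$. Multiply by $\Delta_i\le1$ and sum over the suboptimal arms. ∎

*Proof of Theorem 2.* Proposition 1 is the lower bound. For the upper bound, put $z'=z-\sqrt{k/T}$. Then $\bar\Phi(z')\sim\bar\Phi(z)$, because $z/\sqrt T\to0$. Lemma 2 with $\ell=T$ gives
$$\mathfrak p_T\big(z\sqrt{kT}\big)\le\mathfrak p_{T^2}\big(z'\sqrt{kT^2}\big).$$
Since $z'^4/T^2\to0$, Proposition 2 applies to the right side. Let $\kappa\to\infty$.

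For the quantiles, note that $\bar\Phi(z_\delta+c/z_\delta)=(e^{-c}+o(1))\delta$ for each fixed $c$. Apply Lemma 1(a) with $c=\log C_K\pm\epsilon$ to obtain (2). The last display of the theorem follows from $z_\delta^2=2\log\frac1\delta-\log\log\frac1\delta-\log(4\pi)+o(1)$. ∎

## 6. The Two-armed Gaussian Bandit

We now prove the finite-sample bounds. Let $Y_t$ be the reward sum of arm 1 minus that of arm 2 after $t$ rounds. Under the model $(\theta,-\theta)$, and for every algorithm, $Y$ is a random walk with $\mathcal N(\theta,1)$ steps. Against the zero-mean law $Q$, the first $t$ rounds have likelihood ratio $e^{\theta Y_t-\theta^2t/2}$.

*Proof of Theorem 3(a).*

*i) (lower bound).* Given $0\le r<\min\{z_\delta\sqrt T,T/2\}$, choose $\theta$ so that $\theta T$ lies strictly between $r$ and this minimum. The regrets under $\pm(\theta,-\theta)$ sum to $2\theta T>2r$, so at least one exceeds $r$. By the Neyman–Pearson lemma, the two failure probabilities sum to at least $2\bar\Phi(\theta\sqrt T)>2\delta$. Apply Lemma 1(a).

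*ii) (upper bound).* Fix $z>0$, and put $r=z\sqrt T$ and $b=r/2$. Apply Lemma 2 to policy (5) with horizon $\ell T$ and parameter $z$. After rescaling, the simulation allocates total time $T$ in steps of $1/\ell$. Its indices are
$$I_i(t)=\mu_i+\frac{W_i(t)+b}t,$$
with independent Brownian motions $W_1,W_2$.

Suppose arm 2 has gap $\Delta$. The simulated regret can exceed $r$ only if $n_2:=r/\Delta\in[r,T)$. Put $n_1=T-n_2$. Exceeding $r$ then requires
$$\min_{0<t\le n_2,\ \ell t\in\mathbb N}I_2(t)\ \ge\ \inf_{0<t\le n_1}I_1(t).$$

The function $(W_2(t)+b)/t$ is continuous on $(0,T]$ and tends to $+\infty$ at zero. So, as $\ell\to\infty$, the grid minimum converges almost surely to the infimum, uniformly in $n_2\in[r,T]$. By (B1) and (B2),
$$\inf_{0<t\le n}I_i(t)\overset d=\mu_i+\frac bn-\frac{Z_i}{\sqrt n}-\frac{E_i}{2b},$$
where $Z_i\sim\mathcal N(0,1)$ and $E_i\sim\mathrm{Exp}(1)$ are independent. This law has density at most $2b$. Removing the grid therefore changes the probability by $o(1)$, uniformly over models.

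Put $y=\frac r2\sqrt{1/n_1+1/n_2}\ge z$. The limiting probability is
$$\mathbb P\Big(Z+\frac{E_1-E_2}{2y}\ge y\Big)=\frac32\bar\Phi(y)-\frac12e^{4y^2}\bar\Phi(3y)=\frac{e^{-y^2/2}}{2\sqrt{2\pi}}\int_0^\infty\big(3e^{-ys}-e^{-3ys}\big)e^{-s^2/2}ds .$$
We bound it in two ways.

- Rescaling $s$ shows that $\int_0^\infty e^{-3ys-s^2/2}ds\ge\frac13\int_0^\infty e^{-ys-s^2/2}ds$. This gives the bound $\frac43\bar\Phi(y)$.
- The inequality $3x-x^3\le2$ on $[0,1]$ gives the bound $\frac12e^{-y^2/2}$.

Hence
$$\mathfrak p_T(z\sqrt T+1)\le\min\Big\{\tfrac43\bar\Phi(z),\ \tfrac12e^{-z^2/2}\Big\},$$
and Lemma 1(a) completes the proof. ∎

*Proof of Theorem 3(b).* Part (a) gives the upper bound, and also the lower bound for $\delta\le1/4$. For $\delta>1/4$ we have $\log\frac1{2\delta}\le2(1-2\delta)$. By Lemma 1(a), it then suffices to show
$$\mathfrak p_T(r)\ge\frac12-\frac{Cr^2}T\qquad\text{for all }r\ge1.\tag{13}$$
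Here and below, $C$ denotes universal constants. We may assume $T>4r^2$. Suppose an algorithm fails with probability at most $\frac12-\epsilon$ under every model, where $\epsilon>0$.

*i) (a test at each time scale).* Let $t_0=T$, and set $t_{j+1}=\lfloor t_j/2\rfloor+1$ as long as $t_j>4r^2$. Then $t_j/2<t_{j+1}\le0.7\,t_j$.

Let $s_t=1$ if arm 1 has at least half of the first $t$ pulls, and $s_t=-1$ otherwise. Let $\mathcal B_t$ be the event that both arms have more than $t/4$ of these pulls. Put
$$q_t=Q(\mathcal B_t),\qquad m_t=\mathbb E_Q[s_tY_t],\qquad D=\max\big\{1,\ \max_jm_{t_j}/r\big\}.$$

For $t=t_j>4r^2$, use the models $\pm(\theta,-\theta)$ with $\theta=2r/t$. Their gap is below one, and $\theta\sqrt t<1$. Success forces both $\mathcal B_t^c$ and the correct sign $s_t$. Using $e^x\le1+x+x^2e^{|x|}$ and the Cauchy–Schwarz inequality,
$$1+2\epsilon\le\mathbb E_Q[e^{\theta s_tY_t};\mathcal B_t^c]\le1-q_t+\theta m_t+\theta\sqrt{tq_t}+C\theta^2t .$$
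Since $\theta\sqrt{tq_t}\le(q_t+\theta^2t)/2$, it follows that
$$2\epsilon+\frac{q_t}2\le\frac{CDr^2}t .\tag{14}$$

*ii) (summing over scales).* Let $t'=t_{j+1}$. Off $\mathcal B_t$, one arm has at most $t/4<t'/2$ pulls, so $s_t=s_{t'}$. The martingale property of $Y$, Hölder's inequality and (14) give
$$m_t-m_{t'}=\mathbb E_Q[(s_t-s_{t'})Y_t]\le C\sqrt t\,q_t^{3/4}\le CrD^{3/4}(r^2/t)^{1/4}.$$
The factors $(r^2/t_j)^{1/4}$ have a bounded sum. At the last scale, $m_t\le\sqrt t\le2r$. Thus $D\le2+CD^{3/4}$, which gives $D\le C$.

Taking $t=T$ in (14) yields $\epsilon\le Cr^2/T$. This proves (13). ∎

## 7. Conclusion and Future Work

We determined the minimax tail of the Gaussian bandit up to a factor $1+o(1)$ for every fixed number of arms. For two arms we obtained finite-sample bounds and the correct order across risk levels.

The algorithm uses the horizon and the risk level, and our asymptotics are not uniform in $K$. It remains to find the prefactor when $K$ grows with $z$, and when $\log(1/\delta)$ is proportional to $T$. Unequal variances and linear bandits are also open, since they lack the symmetry used in Theorem 1.
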